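# Adaptive Continuous Higher-Order Sliding Mode Controllers for Every Class of Perturbations That Can Be Rejected Exactly Without Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which matched perturbations of a chain of integrators can be cancelled exactly, in finite time, by a chattering-free controller. By this we mean a controller whose control signals remain locally bounded and equicontinuous under vanishing measurement noise. A class of perturbations can be so cancelled if and only if, for large times, its members share a modulus of continuity and a growth profile, up to individual constants. For the construction, the integrator of the super-twisting algorithm is replaced by an operator with memory that moves as fast as the modulus allows. Given the modulus and the profile, a barrier function-based adaptive controller of arbitrary order reaches the origin in finite time with a continuous control signal. It needs neither the constant of the perturbation nor the positive lower bound of the measurable control coefficient, and its gains are bounded if the profile is. If the control coefficient is also bounded above, a second controller reaches the origin using only the output. With known bounds and a constant profile, a sampled version cancels the perturbation with the optimal order of accuracy under noise.

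## I. Introduction

Sliding mode control removes the effect of a matched perturbation without using a model of it. For a chain of integrators of length $r$, two families of higher order sliding mode controllers (HOSMCs) do so in finite time.

Discontinuous HOSMCs [1], [2] handle bounded perturbations. With a sampling step $h$, their output accuracy is of order $h^r$, but the control switches with an amplitude that does not vanish with $h$.

Continuous HOSMCs [3]–[7] follow the super-twisting algorithm and place the relay behind an integrator. The control signal is then continuous and the accuracy is of order $h^{r+1}$, but the perturbation has to be Lipschitz. The closest work known to us beyond that class is [8]. It uses a fractional integral of the relay to reject Hölder perturbations with known bounds, for a sliding variable of relative degree one.

When no bound is available, the gains must be adapted. Two requirements, described as contradictory in [9], then arise:

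- the state should reach the origin in finite time;
- the control should reproduce the opposite of the perturbation without overestimation.

The usual adaptation laws (a) filter the equivalent control [10], (b) raise the gain until sliding occurs [11], or (c) raise and lower it in turn [12]. Barrier functions [13]–[15] add the guarantee that the state remains in a neighborhood of the origin chosen beforehand.

Chitour, Obeid, Laghrouche and Fridman [9] brought barrier functions to continuous control of arbitrary order. Their first controller accepts any perturbation with a known growth profile, but its gain may be unbounded. Their second one has bounded gains, for a Lipschitz perturbation and a constant control coefficient. Neither is shown to reach the origin in finite time. The gap between these two cases raises a question: which perturbations can a continuous adaptive controller cancel exactly?

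This paper answers that question for every $r$. Fix a modulus of continuity $\omega$ and a growth profile $\tilde\phi$. Consider the perturbations whose increments are eventually bounded by an unknown multiple of $\tilde\phi(t)\omega(t-t')$.

Theorem 1 gives a state feedback that keeps the barrier guarantee of [9] and reaches the origin in finite time. The control coefficient need only be measurable, locally bounded, and bounded below by an unknown positive constant. The gains are bounded when $\tilde\phi$ is. In particular, one controller rejects all uniformly Hölder perturbations with bounded gains, whatever their exponent and constant.

Theorem 2 obtains exact convergence from the output alone, without the barrier guarantee, when the control coefficient is also bounded above. Theorem 3 treats sampling and noise, for known bounds and $\tilde\phi\equiv1$.

Theorem 4 shows that these classes cannot be enlarged. Any class that some chattering-free controller rejects exactly is contained in one of them, even if that controller knows the control coefficient and measures the whole state. It follows that every random perturbation with continuous paths is rejected almost surely by a controller designed from its law. Yet no single chattering-free controller rejects all smooth perturbations tending to zero.

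The main new tool is the integrator of Definition 3, which is built from McShane's extension formula [16]. It obeys a maximum principle, and this replaces a Lyapunov function for the closed loop. The sliding variable adapts Korobov's controllability function [17], [18] to a general modulus. Raising a gain after a failed test is a classical idea of switching adaptive control [19]. The differentiator is Levant's [1], and the lower bound in Theorem 3 uses an indistinguishability argument as in [20].

Section II states the problem and Section III introduces the tools. Sections IV, V and VI treat state feedback, output feedback and sampled measurements. Section VII proves the converse, and Section VIII concludes.

## II. Problem statement

Consider the system
$$
\dot z_i=z_{i+1}\quad(1\le i<r),\qquad \dot z_r=\gamma(t)u+\phi(t)=\gamma(t)\big(u+\psi(t)\big),\tag{1}
$$
where $r\ge1$ and $\psi=\phi/\gamma$. Throughout, $\gamma$ and $\psi$ are unknown, measurable and locally bounded on $\mathbb R_+$, and $\gamma\ge\gamma_m>0$. Functions that agree almost everywhere are identified.

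A trajectory is called *exact* if $z(t)=0$ for all large $t$. Along such a trajectory, $u=-\psi$ for large times.

**Definition 1.** A *modulus* is a continuous, concave, unbounded function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes at $0$ and is $C^1$ on $(0,\infty)$. A *profile* is a continuous non-decreasing function $\tilde\phi:\mathbb R_+\to[1,\infty)$. The class $\mathcal P(\omega,\tilde\phi)$ consists of the functions $\psi$ for which there are constants $\psi_M,t_\psi\ge0$ such that
$$
|\psi(t)-\psi(t')|\le\psi_M\tilde\phi(t)\,\omega(t-t'),\qquad t\ge t'\ge t_\psi.\tag{2}
$$

We suppose that $\psi\in\mathcal P(\omega,\tilde\phi)$, with $\omega$ and $\tilde\phi$ **known**, and study three situations.

**Case 1:** The state $z$ is measured. The constants $\gamma_m,\psi_M,t_\psi$ are **unknown**.

**Case 2:** Only $z_1$ is measured, and $\gamma\le\gamma_M$. The constants $\gamma_m,\gamma_M,\psi_M,t_\psi$ are **unknown**.

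**Case 3:** Noisy samples of $z$ are measured, $\gamma\le\gamma_M$, $\tilde\phi\equiv1$ and $t_\psi=0$. The constants $\gamma_m,\psi_M$ are **known**.

**Remark 1.** The second case of [9] corresponds to $\omega(t)=t$, $\tilde\phi\equiv1$, $t_\psi=0$ and $\gamma$ constant. As there, the regularity assumption bears on $\psi$, the signal that $u$ must reproduce. Note that $\psi$ may be unbounded even if $\tilde\phi\equiv1$.

For the converse we need a notion of controller that is independent of any architecture.

**Definition 2.** A *controller* assigns a non-empty set of continuous control signals to each measured signal $f$ in a set $\mathcal D$ of continuous functions on $\mathbb R_+$. It is *chattering-free* if the following holds. Let $f\in\mathcal D$, and let $\eta_k$ be continuous noises, supported in a common bounded interval and tending uniformly to zero. Then $f+\eta_k\in\mathcal D$ for large $k$, and any controls $u_k$ assigned to $f+\eta_k$ have a subsequence that converges uniformly on bounded intervals.

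**Remark 2.** This excludes oscillations of $u$ whose frequency tends to infinity, and whose amplitude persists, as the noise vanishes. Proportional-integral and super-twisting controllers are chattering-free. A relay is not.

## III. Preliminaries

**Notations.** We write $\lfloor v\rceil^p=|v|^p\operatorname{sgn}v$, with $\operatorname{sgn}0=[-1,1]$. Unless stated otherwise, $C$, $C_j$ and $c_j$ are positive constants depending only on $r$, and $C$ may change from line to line.

A modulus is increasing and subadditive. Set $\chi(t)=t\omega(t)$, and let $g$ be the odd increasing function with $g(\chi(t))=\omega(t)$. Since $\omega(t)/t$ is non-increasing, we have, for $\lambda\ge1$ and $t,v\ge0$,
$$
\omega(\lambda t)\le\lambda\omega(t),\qquad \lambda\chi(t)\le\chi(\lambda t)\le\lambda^2\chi(t),\qquad g(\lambda v)\le\sqrt\lambda\,g(v).\tag{3}
$$
For $\omega(t)=t^\alpha$, one gets $g(v)=\lfloor v\rceil^{\alpha/(1+\alpha)}$.

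### A. An integrator adapted to the modulus

Let $L:\mathbb R_+\to(0,\infty)$ be a continuous non-decreasing gain. For $t'\le t$, set
$$
d(t',t)=d(t,t')=\inf\sum_{i=1}^N L(t_i)\,\omega(t_i-t_{i-1}),\tag{4}
$$
where the infimum is over all subdivisions $t'=t_0\le\dots\le t_N=t$. Concatenating and truncating subdivisions shows that $d$ is a distance, and that $d(t',t)$ does not decrease when $[t',t]$ is enlarged. Subadditivity gives
$$
L(t')\,\omega(t-t')\le d(t',t)\le L(t)\,\omega(t-t').\tag{5}
$$

Let $\xi$ be $1$-Lipschitz for $d$ on $[0,t_1]$. Its lower and upper envelopes are
$$
\xi^-_{t_1}(t)=\max_{0\le t'\le t_1}\big(\xi(t')-d(t',t)\big),\qquad 
\xi^+_{t_1}(t)=\min_{0\le t'\le t_1}\big(\xi(t')+d(t',t)\big).\tag{6}
$$
Both are $1$-Lipschitz extensions of $\xi$ to $\mathbb R_+$ [16]. By the triangle inequality, consecutive envelopes of the same sign merge:
$$
\xi=\xi^\pm_{t_1}\ \text{on }[t_1,t_2]\quad\Longrightarrow\quad \xi^\pm_{t_2}=\xi^\pm_{t_1}.\tag{7}
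$$

**Definition 3.** Given a real signal $\sigma$, we write $\xi\in\mathcal I_L(\sigma)$ if:

- (i) $\xi(0)=0$ and $|\xi(t)-\xi(t')|\le d(t',t)$ for all $t,t'$;
- (ii) $\xi(t_2)=\xi^-_{t_1}(t_2)$ whenever $\sigma>0$ on $(t_1,t_2)$;
- (iii) $\xi(t_2)=\xi^+_{t_1}(t_2)$ whenever $\sigma<0$ on $(t_1,t_2)$.

Thus $\xi$ moves against the sign of $\sigma$ as fast as its past and the modulus permit. The definition is causal. For $\omega(t)=t$ and continuous $\sigma$, it is the Filippov inclusion $\dot\xi\in-L\operatorname{sgn}\sigma$.

**Lemma 1.** *Consider*
$$
\dot X\in F(t,X,\xi)+v\operatorname{sgn}\sigma_0(t,X),\qquad \xi\in\mathcal I_L\big(\sigma(\cdot,X(\cdot))\big),
$$
*where $X$ ranges over an open set, $v$ is a constant vector, and $\sigma_0,\sigma$ are continuous. Suppose that $F$ is locally bounded, measurable in $t$ and continuous in $(X,\xi)$. Then every solution on $[0,t_1]$, $t_1\ge0$, can be continued beyond $t_1$. The same holds for a solution on $[0,t_1)$ along which $X$ stays in a compact subset of the open set.*

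*Proof.* Take a grid starting at $t_1$. On each step, freeze $X$ in the right-hand side. Continue $\xi$ by its lower envelope if $\sigma>0$ at the left end of the step, and by its upper envelope otherwise.

On a short interval these approximations are bounded and equicontinuous. As the step tends to zero, a subsequence converges uniformly. The limit satisfies (i), and it solves the inclusion by the usual argument [21, §7].

Suppose that $\sigma>0$ along the limit on a compact interval to the right of $t_1$. For fine grids, all steps meeting this interval use lower envelopes. By (7), the approximations satisfy the identity in (ii) on that interval, and it passes to the limit. Open intervals follow by continuity, and intervals containing $t_1$ follow from (7). Item (iii) is symmetric.

In the last assertion, $X$ and $\xi$ are uniformly continuous, so they have limits at $t_1$. ∎

The proof uses only $X(t_1)$ and the past of $\xi$. The lemma therefore also applies when the data are switched at isolated times.

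### B. The sliding variable

Suppose first that $n:=r-1\ge1$. Let $y=(z_1,\dots,z_n)$, so that $\dot y=Jy+e_nz_r$, where $J$ is the Jordan block. Set
$$
D=\operatorname{diag}(n,\dots,1),\qquad b(t)=e^{-Jt}e_n,\qquad P=\Big(\int_0^\infty e^{-t}bb^T\,dt\Big)^{-1}>0.
$$
We have $\dot b=-Jb$ and $t\dot b=(D-I)b$. Integrating the derivatives of $e^{-t}bb^T$ and $te^{-t}bb^T$, and multiplying by $P$ on both sides, gives
$$
PJ+J^TP+P=Pe_ne_n^TP,\qquad PD+DP\ge P.\tag{8}
$$

For $y\ne0$, define $\rho=\rho(y)>0$ by
$$
x^TPx=1,\qquad x_i=\frac{z_i}{\rho^{\,r-i}\chi(\rho)}.\tag{9}
$$
Put $\beta=\rho\chi'(\rho)/\chi(\rho)\in[1,2]$. By (8),
$$
-\rho\,\partial_\rho(x^TPx)=m:=2x^TP(D+\beta I)x\ge3x^TPx.
$$
Hence (9) has a unique solution, which is $C^1$ for $y\neq0$, and $3\le m\le C$ at that solution. Now set
$$
w(y)=\chi(\rho)\,e_n^TPx,\qquad s(z)=z_r+w(y),\qquad V(z)=\max\{|s|,\chi(\rho)/2\},\tag{10}
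$$
with $\rho(0)=w(0)=0$. If $r=1$, take $\rho=w=0$.

These functions are continuous, and $V$ is positive definite and proper. The sets $\{V<\varepsilon\}$ therefore form a basis of neighborhoods of the origin.

**Lemma 2.** *There are $c_1,C_1$ with the following properties.*

*(a) One has $|w|\le C_1\chi(\rho)$ and $|z_i|\le C_1\rho^{r-i}\chi(\rho)$ for $i<r$. Moreover, $g(2V(z))\le C_\omega\sqrt{1+|z|}$, where $C_\omega$ depends on $r$ and $\omega$.*

*(b) Along (1), $\dot\rho\le-c_1$ whenever $\rho>0$ and $|s|\le\chi(\rho)/2$.*

*(c) If $\rho\le R$ and $|s|\le M$ on $[t',t'']$, then for every $\delta>0$,*
$$
\Big|s(t'')-s(t')-\int_{t'}^{t''}\gamma(u+\psi)\,dt\Big|\le2\delta+C_1\Big(1+\frac M\delta\Big)\omega(R)(t''-t').\tag{11}
$$

*(d) If $|\eta_i|\le h^{r-i}\chi(h)$ for $1\le i\le r$, then $|s(z+\eta)-s(z)|\le C_1\chi(h)$.*

*Proof.* The case $r=1$ is immediate, so let $r\ge2$.

The first bounds in (a) hold because $x$ is bounded. If $\rho\ge1$, then (9) gives $\chi(\rho)\le C|y|$. Hence $V\le C(\chi(1)+|z|)$, and (3) completes (a).

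For (b), let $\kappa=e_n^TPx$, so that $z_r/\chi=s/\chi-\kappa$. Differentiating (9) and using (8),
$$
m\dot\rho=2x^TP\Big(Jx+e_n\frac{z_r}{\chi}\Big)=-1-\kappa^2+2\kappa\frac s\chi\le-1+\frac{s^2}{\chi^2}\le-\frac34.
$$

For (c) and (d), implicit differentiation of (9) gives $|\partial_i\rho|/\rho+|\partial_ix|\le C\rho^{i-r}/\chi(\rho)$. Therefore $|\partial_iw|\le C\rho^{i-r}$.

We also use the following fact. If a continuous function $f$ satisfies $|f'|\le K$ wherever $|f|>\delta$, then
$$
|f(t'')-f(t')|\le2\delta+K(t''-t').
$$
Indeed, $(|f|-\delta)_+\operatorname{sgn}f$ is $K$-Lipschitz.

Along (1), where $w\ne0$, item (a) and $z_r=s-w$ give
$$
|\dot w|\le C\big(\omega(\rho)+|s|/\rho\big)\le C\omega(\rho)\big(1+|s|/|w|\big).
$$
The fact above then yields (c).

Finally, consider $w$ along the segment from $z$ to $z+\eta$, parametrized by $[0,1]$. Where $\rho\le h$, we have $|w|\le C\chi(h)$. Elsewhere, its derivative is at most $C\sum_i(h/\rho)^{r-i}\chi(h)\le C\chi(h)$ in absolute value. The same fact yields (d). ∎

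For $0\le q<1$, we set once and for all
$$
\nu_q=\min\Big\{\frac{1-q}5,\frac{c_1}{33}\Big\},\qquad C_*=680\,C_1+53.
$$

## IV. Case 1

### A. Adaptive controller design

Fix $\varepsilon>0$. The controller is
$$
u=\xi-8L(t)B(t)\,g(s(z)),\qquad \xi\in\mathcal I_L(s(z)),\qquad L=\ell\,\tilde\phi.\tag{12}
$$
Let $\bar t$ be the first time at which $V(z)\le\varepsilon/2$. The barrier factor is
$$
B=1\quad(t\le\bar t),\qquad B=\max\Big\{1,\frac{\varepsilon^2}{4(\varepsilon-|s|)^2}\Big\}\quad(t\ge\bar t).\tag{13}
$$
After $\bar t$, trajectories are considered in the region $|s|<\varepsilon$.

The gain $\ell$ evolves in stages. Stage $j$ begins at a time $\vartheta_j$ with $\ell=j$, and $\vartheta_1=0$. At that time a deadline $T_j$ is computed from
$$
\nu_{1/2}\,\omega(T_j-\vartheta_j)=1+2\omega(\vartheta_j)+g\big(2V(z(\vartheta_j))\big).\tag{14}
$$
The gain is held until the first integer $N\ge T_j$ such that $z\not\equiv0$ on $[T_j,N]$. It then rises linearly to $j+1$ on $[N,N+1]$, and $\vartheta_{j+1}=N+1$. If there is no such $N$, the stage never ends.

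**Theorem 1.** *Let $r\ge1$, $\gamma\ge\gamma_m>0$ and $\psi\in\mathcal P(\omega,\tilde\phi)$. For every initial state, System (1) closed by (12)–(14) has a trajectory. Every maximal trajectory satisfies the following.*

- *(i) It is defined on $\mathbb R_+$, and $u$ is continuous.*
- *(ii) The time $\bar t$ is finite, and $V(z(t))<\varepsilon$ for $t\ge\bar t$.*
- *(iii) After a finite time, $z=0$, $u=-\psi$, $B=1$ and $\ell$ is constant. In particular, all gains are bounded if $\tilde\phi$ is bounded.*
- *(iv) If $t_\psi=0$ and $|\psi(0)|\le\psi_M$, then, whatever the initial state,*
$$
\ell\le1+\ell_*,\qquad \ell_*:=\max\{2\psi_M,\,C_*/\gamma_m\}.
$$

### B. Proof of Theorem 1

Set $\zeta=\xi+\psi$. The core of the proof is an invariant tube for $(\zeta,s,\rho)$. We state it with measurement and actuation errors, so that it also serves in Case 3.

**Proposition 1.** *Let $0\le q<1$, $\nu=\nu_q$, $h>0$ and $\bar B\ge1$. Suppose that $\gamma_mL(t_0)\ge C_*$ and that $|\psi(t)-\psi(t')|\le q\,d(t',t)$ for $t,t'\ge t_0$. Let $\xi\in\mathcal I_L(\hat s)$ on $[0,t_f]$, and let $z$ solve (1) on $[t_0,t_f]$ with*
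$$
u=\xi-8LB\,g(\hat s)+e,\qquad 1\le B\le\bar B,\qquad |e|\le L\omega(h).\tag{15}
$$
*Choose $T\ge t_0$ such that*
$$
\nu\,\omega(T-t_0)\ge\max\Big\{g\big(2V(z(t_0))\big),\ \max_{t\le t_0}\frac{|\xi(t)+\psi(t_0)|}{L(t_0)}\Big\},\tag{16}
$$
*and define*
$$
a(t)=\max\big\{\nu\,\omega((T-t)_+),\ 2^{13}\bar B^2\omega(h)\big\},\qquad \tau(t)=\omega^{-1}(a(t)).\tag{17}
$$
*Consider the inequalities*
$$
|\zeta|\le4La,\qquad |s|\le16\chi(\tau),\qquad \rho\le32\tau.\tag{18}
$$
*Assume that*
$$
|\hat s(t)-s(t)|\le\tfrac12|s(t)|+h\,a(t)\tag{19}
$$
*at every $t$ for which (18) holds on $[t_0,t]$. Then (18) holds on $[t_0,t_f]$.*

*Proof.* The function $G=\omega^{-1}(\nu\omega)$ satisfies $G(t)\le t$. By concavity, $G'=\nu\omega'/\omega'(G)\le\nu$. Together with subadditivity, this gives, for $t'\le t$,
$$
0\le\tau(t')-\tau(t)\le\nu(t-t'),\qquad 0\le a(t')-a(t)\le\nu\,\omega(t-t').\tag{20}
$$
By (16), at time $t_0$ we have $|\zeta|\le La$, $|s|\le\chi(\tau)/2$ and $\rho\le\tau$.

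Suppose that equality occurs in (18) for the first time at $t_1>t_0$. Denote by $\tau_1,a_1,L_1$ the values at $t_1$. Set $\chi_1=\tau_1a_1$ and
$$
I=[t_1-\tau_1,t_1]\cap[t_0,t_1].
$$
By (3), (18) and (20), the following hold on $I$:
$$
a_1\le a\le\tfrac54a_1,\qquad \chi(\tau)\le2\chi_1,\qquad |s|\le32\chi_1,\qquad \rho\le40\tau_1.
$$
Also $h\le\tau_1$, so $ha_1\le\chi_1$. If $|s|\le M$ on $[t',t'']\subset I$, then (11) with $\delta=M/16$ gives
$$
\Big|s(t'')-s(t')-\int_{t'}^{t''}\gamma(u+\psi)\,dt\Big|\le\frac M8+(C_*-53)\,a_1(t''-t').\tag{21}
$$
We exclude the three equalities in turn. By symmetry, only positive values of $s$ and $\zeta$ need to be considered.

*Step 1: $\rho(t_1)=32\tau_1$.* Then $|s(t_1)|\le16\chi_1\le\chi(\rho(t_1))/2$, so $\dot\rho(t_1)\le-c_1$ by Lemma 2(b). On the other hand, $\rho\le32\tau$ before $t_1$. By (20), $\dot\rho(t_1)\ge-32\nu>-c_1$, a contradiction.

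*Step 2: $s(t_1)=16\chi_1$.* Let $[t',t_1]$ be the largest subinterval of $I$ ending at $t_1$ on which $s\ge8\chi_1$. On it, (19) gives $\hat s\ge2\chi_1\ge\chi(\tau)$, so $g(\hat s)\ge a$. Hence
$$
u+\psi\le4La-8La+La\le-La_1,\qquad \gamma(u+\psi)\le-C_*a_1.
$$
By (21) with $M=32\chi_1$,
$$
s(t_1)-s(t')\le4\chi_1-53a_1(t_1-t').
$$
If $t_0\in I$, then $|s(t_0)|\le\chi_1$, so $t'\ne t_0$. Two possibilities remain. If $s(t')=8\chi_1$, the left-hand side equals $8\chi_1$. If $t'=t_1-\tau_1$, the left-hand side is at least $-16\chi_1$ and the right-hand side equals $-49\chi_1$. Both are impossible.

*Step 3: $\zeta(t_1)=4L_1a_1$.* We first show that the integrator receives the correct sign just before $t_1$.

On $I$, we have $|\zeta(t)-\zeta(t_1)|\le2d(t,t_1)\le2L_1a_1$. Hence $\zeta\ge2L_1a_1$ on $I$. If $t_0$ belonged to $I$, we would have $\zeta(t_0)\le\frac54L_1a_1$. So $t_0\notin I$, and $I$ has length $\tau_1$.

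Put $M_1=16ha_1$. At a time of $I$ where $s\le M_1$, (19) gives $\hat s\le26ha_1$. By (3) and (17),
$$
g(26ha_1)=g\Big(\frac{26a_1}{\omega(h)}\chi(h)\Big)\le\sqrt{26\,a_1\omega(h)}\le\frac{a_1}{16\bar B}.
$$
Since also $|e|\le L_1a_1/2$, it follows that $u+\psi\ge L_1a_1$ at such a time. Thus
$$
\gamma(u+\psi)\ge C_*a_1\quad\text{on }\{t\in I: s(t)\le M_1\}.
$$

If $s\le M_1$ on all of $I$, then (21) with $M=32\chi_1$ shows that $s$ increases by at least $49\chi_1$ over $I$. This contradicts $-32\chi_1\le s(t_1-\tau_1)$ and $s(t_1)\le16\chi_1$. So $s$ exceeds $M_1$ somewhere in $I$.

Afterwards, $s$ cannot fall to $M_1/2$ within $I$. Otherwise it would decrease by $M_1/2$ on an interval where $M_1/2\le s\le M_1$, whereas (21) with $M=M_1$ limits that decrease to $M_1/8$. Therefore $s>8ha_1$ on some interval $(t_2,t_1)$. By (19), $\hat s>0$ on this interval.

We now use the integrator. By Definition 3(ii), there is $t'\le t_2$ such that
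$$
\xi(t_1)=\xi(t')-d(t',t_1).
$$
Let $t''=\max\{t',t_0\}<t_1$. Then $\xi(t')+\psi(t'')\le4L(t'')a(t'')$, by (18) if $t'\ge t_0$ and by (16) otherwise. Using $d(t',t_1)\ge d(t'',t_1)$, and then (20) and (5), we obtain
$$
\begin{aligned}
\zeta(t_1)&\le4L(t'')a(t'')-(1-q)\,d(t'',t_1)\\
&\le4L_1a_1+\big(4\nu-(1-q)\big)d(t'',t_1)<4L_1a_1.
\end{aligned}
$$
This contradiction ends the proof. ∎

**Corollary 1.** *Let $\psi$ satisfy (2), and let $L=\ell\tilde\phi$ with $\ell$ positive, continuous and non-decreasing. Let $t_0\ge t_\psi$ and $\ell(t_0)\ge\ell_*$. Suppose that $\xi\in\mathcal I_L(\hat s)$ and that, on $[t_0,\infty)$, one has $\hat s=s$ and $u=\xi-8LBg(s)$, with $B\ge1$ locally bounded. Then $z=0$ on $[T,\infty)$ for every $T$ satisfying (16) with $\nu=\nu_{1/2}$.*

*Proof.* Summing (2) over a subdivision gives $|\psi(t)-\psi(t')|\le d(t',t)/2$ for $t,t'\ge t_0$. On any interval $[t_0,t_f]$, Proposition 1 applies for every $h>0$, with the same $T$ and $\bar B$. Let $h\to0$ in (17) and (18). ∎

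**Lemma 3.** *Every maximal trajectory of (1), (12)–(14) is defined on $\mathbb R_+$. If $\bar t$ is finite, then $V<\varepsilon$ on $[\bar t,\infty)$.*

*Proof.* After $\bar t$, we have $|s|<\varepsilon$ as long as the trajectory exists. The quantity $\chi(\rho)$ cannot reach $2\varepsilon$, because Lemma 2(b) would give $\dot\rho<0$ at the first such time. Hence $V<\varepsilon$ after $\bar t$.

Suppose that the maximal interval is $[0,t_f)$ with $t_f<\infty$. Then $L$ and $\zeta$ are bounded on it. If $\bar t$ is not reached, Lemma 2(a) shows that the right-hand side has at most linear growth. Then $z$ is bounded, which contradicts Lemma 1.

If $\bar t<t_f$, it suffices to show that $|s|$ stays away from $\varepsilon$. Let $0<\delta<\varepsilon/2$. Suppose that $s$ goes from $\varepsilon-\delta$ to $\varepsilon-\delta/2$ on $[t',t'']\subset[\bar t,t_f)$, while remaining at least $\varepsilon-\delta$. On this interval, (13) gives
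$$
u+\psi\le\sup|\zeta|-2\varepsilon^2g(\varepsilon/2)\,\delta^{-2}.
$$
Apply (11) with $\delta/8$ in place of $\delta$, $M=\varepsilon$ and $R=\chi^{-1}(2\varepsilon)$. For small $\delta$, we get
$$
\frac\delta2\le\frac\delta4+(t''-t')\big(K\delta^{-1}-K'\delta^{-2}\big),
$$
with $K,K'>0$ independent of $\delta$. This fails for small $\delta$. Negative values of $s$ are symmetric, so Lemma 1 again gives a contradiction. ∎

We can now finish the proof of Theorem 1. Lemmas 1 and 3 give existence and (i), since $\xi$, $L$ and $B$ are continuous.

Suppose that every stage ends. Then $\ell\to\infty$, and Corollary 1 gives $z=0$ for large times. A stage that begins late enough then never ends, a contradiction. So some stage $j$ never ends, which means that $z=0$ on $[T_j,\infty)$. This proves (iii), and Lemma 3 gives (ii).

For (iv), suppose that stage $j=\lceil\ell_*\rceil$ is reached, and put $t_0=\vartheta_j$. For $t\le t_0$,
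$$
|\xi(t)|\le L(t_0)\omega(t_0),\qquad |\psi(t_0)|\le L(t_0)\big(1+\omega(t_0)\big).
$$
Hence $T_j$, given by (14), satisfies (16). By Corollary 1, this stage never ends. ∎

### C. An example

For $r=3$, the sliding variable is given by
$$
z_1^2+2\rho z_1z_2+2\rho^2z_2^2=\rho^6\omega(\rho)^2,\qquad s=z_3+\frac{z_1}{\rho^2}+\frac{2z_2}{\rho}.
$$
Choose $\tilde\phi\equiv1$ and
$$
\omega(t)=t+\int_0^1t^p\,dp.
$$
Then $t^\alpha\le\omega(t)/\alpha$ for all $t\ge0$ and $\alpha\in(0,1]$. This one controller therefore rejects every finite sum of uniformly Hölder perturbations, exactly and with bounded gains. For instance, it does so for
$$
\gamma(t)=2+\operatorname{sgn}\sin(t^2),\qquad \psi(t)=3(1+4t)+\sum_{k\ge0}2^{-k/2}\cos(2^kt).
$$
Here $\gamma$ switches with unbounded frequency, and $\psi$ is unbounded and nowhere differentiable.

## V. Case 2

### A. Adaptive controller design

The state is now estimated by Levant's differentiator
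$$
\dot{\hat z}_i=\hat z_{i+1}-\lambda_i\Lambda^{i/r}\lfloor\hat z_1-z_1\rceil^{1-i/r},\qquad 1\le i\le r,\tag{22}
$$
with $\hat z_{r+1}:=0$ and $\hat z(0)=0$, understood in Filippov's sense.

By [1], [2], the constants $\lambda_i>0$ can be chosen so that the error inclusion with $\Lambda=1$ and $|\dot z_r|\le1$ is uniformly finite-time stable. Its settling time tends to zero with the initial error. Dividing the error by $\Lambda$ gives a constant $c_2$ with the following property.

**(D)** *Suppose that $\Lambda$ is constant and $|\dot z_r|\le\Lambda$ on $[j,j+1)$. If $|\hat z(j)-z(j)|\le c_2\Lambda$, then $\hat z(j+1)=z(j+1)$. If $\hat z(j)=z(j)$, then $\hat z=z$ on $[j,j+1]$.*

Call an integer $j\ge1$ *quiet* if $z_1$ and $\hat z$ vanish identically on $[j-1,j]$. The continuous gain $\ell$ equals $1$ on $[0,1]$. On $(j,j+1)$, we take $\dot\ell=0$ if $j$ is quiet and $\dot\ell=1$ otherwise. Note that $\ell(j+1)$ is known at time $j$. Set
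$$
L=\ell\tilde\phi,\qquad U=\ell^{r+1}L^2,\qquad 
\Lambda=\ell(j)\big(\ell(j+1)^rU(j+1)+|\hat z(j)|\big)\ \text{ on }[j,j+1).\tag{23}
$$
With $\operatorname{sat}_U$ the projection onto $[-U,U]$, the controller is
$$
u=\xi-\operatorname{sat}_U\big(8L\,g(s(\hat z))\big),\qquad \xi\in\mathcal I_L(s(\hat z)).\tag{24}
$$

**Theorem 2.** *The controller (22)–(24) is chattering-free. Let $0<\gamma_m\le\gamma\le\gamma_M$ and $\psi\in\mathcal P(\omega,\tilde\phi)$. For every initial state, the closed loop has a trajectory, and every maximal trajectory is defined on $\mathbb R_+$. After a finite time, $z=\hat z=0$, $u=-\psi$ and $\ell$ is constant. If $\tilde\phi$ is bounded, then so are $L$, $U$ and $\Lambda$.*

### B. Proof of Theorem 2

On each interval $[j,j+1]$, the right-hand sides have at most linear growth. Lemma 1 gives existence on $\mathbb R_+$, both in closed loop and when (22)–(24) is driven by an arbitrary continuous signal in place of $z_1$.

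Consider a family of measured signals that is uniformly bounded on each bounded interval. The gain $\ell$ is $1$-Lipschitz and $\ell\le1+t$. By induction on $j$, the quantities $\Lambda$, $\hat z$ and $\dot{\hat z}$ are bounded on $[j,j+1)$, uniformly over the family. By (5), the signals $\xi$ are locally bounded and equicontinuous. Since $u$ is a continuous function of $(t,\ell,\hat z,\xi)$, the Arzelà–Ascoli theorem shows that the controller is chattering-free.

It remains to prove that all large integers are quiet. Suppose not, so that $\ell\to\infty$. Below, $K$ denotes constants that may depend on the trajectory but not on time.

Fix an integer $j_0\ge t_\psi+1$. For $t\ge j_0$, let $j_*$ be the largest quiet integer in $[j_0,t]$, or $j_0$ if there is none. Since $\dot\ell=1$ between $j_*+1$ and $t$, we have $t-j_*\le\ell(t)$.

If $j_*$ is quiet, then $z=0$ and $\xi=u=-\psi$ on $[j_*-1,j_*]$, so $z(j_*)=0$ and $\zeta(j_*)=0$. In either case, on $[j_*,t]$,
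$$
|\zeta|\le|\zeta(j_0)|+(1+\psi_M)L(t)\,\omega(\ell(t))\le KU(t).
$$
Since $|u+\psi|\le|\zeta|+U$ and $\gamma\le\gamma_M$, integration of (1) from $j_*$ gives
$$
|\dot z_r(t)|\le KU(t),\qquad |z(t)|\le K\ell(t)^rU(t).\tag{25}
$$

By (23) and (25), on $[j,j+1)$ we have
$$
|\dot z_r|\le K\Lambda/\ell(j),\qquad |\hat z(j)-z(j)|\le K\Lambda/\ell(j).
$$
As $\ell\to\infty$, property (D) shows that $\hat z=z$ for large times. Lemma 2(a) and (25) then give
$$
8L\,|g(s(\hat z))|\le KL\sqrt{\ell^rU}=KU/\sqrt\ell.
$$
So the saturation is inactive for large times, and Corollary 1 applies with $B=1$. It gives $z=\hat z=0$ for large times. Then all large integers are quiet, a contradiction. ∎

### C. An example

Let $\psi$ be a Brownian path. Its $1/3$-Hölder seminorm on $[0,2^k]$ has mean proportional to $2^{k/6}$. By Markov's inequality and the Borel–Cantelli lemma, this seminorm is almost surely $O(2^{k/2})$. Hence $\psi\in\mathcal P(t^{1/3},\sqrt{1+t})$ almost surely.

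With this modulus and this profile, Theorem 2 cancels the perturbation exactly from the measurement of $z_1$. The gain $L$ grows like $\sqrt t$, and its adaptive factor $\ell$ stays bounded.

## VI. Case 3

### A. Controller design

Fix a constant $L>\psi_M$. Set $A=\gamma_mL/C_*$ and $\Gamma=\gamma_M/\gamma_m$. At the times $jh$, the state is measured with an error $\eta^j$ satisfying
$$
|\eta^j_i|\le\gamma_mL\,h^{r-i+1}\omega(h),\qquad 1\le i\le r.\tag{26}
$$
Let $\hat s_j=s\big((z(jh)+\eta^j)/A\big)$. We apply $u=\xi_j-8Lg(\hat s_j)$ on $[jh,(j+1)h)$, where $\xi_0=0$ and
$$
\xi_{j+1}=\begin{cases}
\max_{0\le k\le j}\big(\xi_k-L\omega((j+1-k)h)\big),&\hat s_j>0,\\[1mm]
\min_{0\le k\le j}\big(\xi_k+L\omega((j+1-k)h)\big),&\hat s_j\le0.
\end{cases}\tag{27}
$$

**Theorem 3.** *Assume the conditions of Case 3.*

*(i) After a finite time that does not depend on $h$ or on the noise, the above controller ensures*
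$$
|u+\psi|\le C\Gamma L\,\omega(h),\qquad |z_i|\le C\gamma_mL\,\tau_*^{\,r-i+1}\omega(\tau_*),\tag{28}
$$
*where $\tau_*=\omega^{-1}(C\Gamma\omega(h))$ and $C$ depends only on $r$.*

*(ii) No controller can guarantee, for all initial states, admissible perturbations and noises satisfying (26), an ultimate bound on $|u+\psi|$ smaller than $\frac12\psi_M\omega(h)$. Nor can it guarantee one on $|z_i|$ smaller than $\frac12\gamma_m\psi_Mh^{r-i+1}\omega(h)$.*

**Remark 3.** Take $L=2\psi_M$. For every modulus, the first bound in (28) is then optimal up to a factor depending only on $r$ and $\Gamma$. For $\omega(t)=t^\alpha$, the second one gives $z_i=O(h^{r-i+1+\alpha})$, which is also the optimal order. The output accuracy $h^{r+\alpha}$ thus fills the range between discontinuous and continuous HOSMCs.

### B. Proof of Theorem 3

Replace $z$ by $z/A$ and $\gamma$ by $\gamma/A$. Then $C_*\le\gamma L\le C_*\Gamma$.

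Let $\hat s=\hat s_j$ on $[jh,(j+1)h)$. On that step, continue $\xi$ by its lower envelope if $\hat s_j>0$, and by its upper envelope otherwise. By (7), $\xi\in\mathcal I_L(\hat s)$.

Only grid points matter in the maximum in (6). Indeed, on an upper step $\xi$ is non-decreasing, so the right endpoint dominates the step. On a lower step, earlier times dominate it by the triangle inequality. The minimum is symmetric. Hence $\xi(jh)=\xi_j$, and (15) holds with $B=1$ and $e=\xi_j-\xi$.

We apply Proposition 1 with $t_0=0$, $q=\psi_M/L$ and $\bar B=1$. In place of $h$ we use $h'=C_3\Gamma h$, where $C_3\ge1$ is fixed below. Only (19) has to be checked.

Suppose that (18) holds on $[0,t]$, with $t\in[jh,(j+1)h)$. Since $h\le h'\le\tau(t)$, (20) gives $\tau\le\frac54\tau(t)$ on $[jh,t]$. Lemma 2(d), applied with $C_*h$, gives
$$
|\hat s(t)-s(jh)|\le C\chi(h)\le Ch\,a(t).
$$
Therefore $|\hat s|\le C\chi(\tau(t))$ and $|u+\psi|\le CLa(t)$ on $[jh,t]$.

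Let $O=\max_{t'\in[jh,t]}|s(t')-s(t)|$. If $O>0$, apply (11) with $M=|s(t)|+O$ and $\delta=M/16$. This gives
$$
O\le\tfrac18\big(|s(t)|+O\big)+C\Gamma h\,a(t).
$$
Consequently $|\hat s(t)-s(t)|\le\frac17|s(t)|+C\Gamma h\,a(t)$, with $C$ independent of $C_3$. Taking $C_3\ge C$ proves (19).

So (18) holds for all times. For $t\ge T$, we have $a=2^{13}\omega(h')\le C\Gamma\omega(h)$. The bound $|u+\psi|\le CLa$ and Lemma 2(a) now give (28).

For (ii), return to the original coordinates and take $\gamma\equiv\gamma_m$. The perturbations
$$
\psi_\pm(t)=\pm\tfrac12\psi_M\omega(h)\cos(t/h)
$$
satisfy (2), because $\omega(\delta)\ge\omega(h)\min\{1,\delta/h\}$. Set
$$
\eta_i(t)=\tfrac12\gamma_m\psi_Mh^{r-i+1}\omega(h)\cos\Big(\frac th-\frac{(r-i+1)\pi}2\Big).
$$
Let $(z^0,u)$ be a closed-loop trajectory without perturbation or noise. Then $(z^0\pm\eta,u)$ is a closed-loop trajectory for the perturbation $\psi_\pm$ and the admissible noise $\mp\eta$, since the measurements are unchanged. In these two trajectories, the values of $u+\psi$ differ by $2\psi_+$ and those of $z_i$ differ by $2\eta_i$. This proves (ii). ∎

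## VII. Necessity of the assumption on the perturbation

### A. Characterization

The space $C(\mathbb R_+)$ carries the topology of uniform convergence on bounded intervals.

**Theorem 4.** *Let $r\ge1$, and let $\mathcal P$ be any set of measurable, locally bounded functions on $\mathbb R_+$. The following are equivalent.*

- *(i) There is a chattering-free controller measuring $z$ such that, for $\gamma\equiv1$, $z(0)=0$ and each $\psi\in\mathcal P$, at least one closed-loop trajectory is exact.*
- *(ii) There is a countable union of compact subsets of $C(\mathbb R_+)$ such that each $\psi\in\mathcal P$ agrees, for large times, with one of its elements.*
- *(iii) $\mathcal P\subset\mathcal P(\omega,\tilde\phi)$ for some modulus $\omega$ and some profile $\tilde\phi$.*
- *(iv) There is a causal chattering-free controller measuring only $z_1$ for which closed-loop trajectories exist and all maximal ones are global and exact. This holds for every $\psi\in\mathcal P$, every initial state, and every measurable $\gamma$ lying between two positive constants.*

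**Corollary 2.** *(a) Let $\psi$ be a random process with continuous paths. There is a pair $(\omega,\tilde\phi)$, depending only on its law, such that $\psi\in\mathcal P(\omega,\tilde\phi)$ almost surely. Theorems 1 and 2 then apply to almost every path, under their respective assumptions on $\gamma$.*

*(b) No chattering-free controller rejects exactly all $C^\infty$ perturbations that tend to zero, even for $\gamma\equiv1$ and $z(0)=0$.*

### B. Proofs of Theorem 4 and Corollary 2

Theorem 2 shows that (iii) implies (iv), and (iv) clearly implies (i).

*(i) implies (ii).* Let $Z_N$ be the set of $N$-Lipschitz signals $\mathbb R_+\to\mathbb R^r$ that vanish on $[N,\infty)$. It is compact for the uniform norm. By Definition 2, $Z_N\cap\mathcal D$ is open in $Z_N$, so it is a countable union of compact sets $Z$.

The controls assigned to the elements of one such $Z$ form a relatively compact subset of $C(\mathbb R_+)$. Indeed, given a sequence of these controls, extract a subsequence along which the measured signals converge in $Z$, and apply Definition 2.

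An exact trajectory is locally Lipschitz and has bounded support, so it belongs to some $Z_N\cap\mathcal D$. Its control therefore lies in one of countably many fixed compact sets, and $\psi=-u$ for large times. This is (ii).

*(ii) implies (iii).* Let $K_1\subset K_2\subset\cdots$ be the compact sets, and define
$$
\omega_j(\delta)=\sup\big\{|f(t)-f(t')|:\ f\in K_j,\ t,t'\in[0,j],\ |t-t'|\le\delta\big\}.
$$
By the Arzelà–Ascoli theorem, $\omega_j$ is bounded and tends to zero at $0$. Put $A_j=2^j(1+\sup\omega_j)$ and $\Omega=\sum_j\omega_j/A_j$. Then $\Omega\le1$, and $\Omega$ tends to zero at $0$.

Choose $\delta_k\downarrow0$ such that $\Omega\le2^{-k}$ on $[0,\delta_k]$, and set
$$
\omega(t)=t+\sum_{k\ge1}2^{2-k}\frac{t}{t+\delta_k}.
$$
This function is a modulus. It is at least $1$ on $[\delta_1,\infty)$ and at least $2^{-k}$ on $[\delta_{k+1},\delta_k]$. Hence $\omega\ge\Omega$.

Take a profile with $\tilde\phi(t)\ge A_{\lceil t\rceil}$ for $t\ge1$. For $f\in K_j$ and $t\ge t'\ge j$,
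$$
|f(t)-f(t')|\le\omega_{\lceil t\rceil}(t-t')\le\tilde\phi(t)\,\omega(t-t').
$$
This proves (iii), and with it Theorem 4. ∎

For Corollary 2(a), recall that every Borel probability measure on a complete separable metric space is tight [22, Theorem 1.3]. The law of $\psi$ is thus carried by a countable union of compact subsets of $C(\mathbb R_+)$. The implication from (ii) to (iii) concludes.

For (b), fix any pair $(\omega,\tilde\phi)$. Choose $\delta_j\in(0,1/2)$ with $\tilde\phi(j+1)\omega(\delta_j)\le j^{-2}$. There is a smooth $\psi$ tending to zero with $\psi(j)=0$ and $\psi(j+\delta_j)=1/j$ for all $j\ge1$. It violates (2) for every $\psi_M$ and $t_\psi$. Hence (iii) fails for this class, and so does (i). ∎

**Remark 4.** For a general modulus, the operator $\mathcal I_L$ stores its whole past. The usual finite-dimensional controllers cannot replace it. Suppose that a controller's state is locally Lipschitz in time, and that its output on $z=0$ is locally Lipschitz in time and state. Then $\psi=-u$ is locally Lipschitz once $z$ has vanished.

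## VIII. Conclusion

For a chain of integrators of any length, a class of perturbations can be rejected exactly without chattering precisely when it eventually has a common modulus of continuity and a common growth profile, up to individual constants. For each such class, adaptive controllers reach the origin in finite time without knowing those constants or the control coefficient. They use either the state, with a barrier guarantee, or the output alone, when the control coefficient is bounded. Their gains are bounded whenever the profile is.

The adaptive gain $\ell$ never decreases, and it is driven by a test of exact vanishing, so persistent noise can make it grow without bound. Accuracy under persistent noise has been proved only for known bounds. Combining that accuracy with adaptation, and with a finite memory, remains open.
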